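\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sol}{\mathsf{S}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Near-Minimax Saddle-Point Escape Times for\\ Decentralized Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sufficiently small step-sizes, the diffusion strategy is known to leave strict saddle-points with a speedup that is linear in the number of agents. We ask how fast \emph{any} strategy can escape over a given network. We allow arbitrary symmetric communication delays, cost weights and noise levels, and any bound on the gradient disagreement. The costs are smooth, each sample is used once, the gradient noise has bounded variance, and the sample Hessians are Lipschitz on average. In this model we give an explicit formula for the minimax escape time in high dimension. It is exact up to a polylogarithmic change in the curvature of the saddle-point, and the lower bound covers all randomized strategies. The formula identifies the network size at which linear speedup ends, and the combination weights to use when both costs and noise levels differ across agents. We also obtain, to the same precision, the minimax time to reach a second-order stationary point when the agents share one cost, or when the network is vertex-transitive with uniform weights and noise.
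\end{abstract}

\section{Introduction and Related Work}
Let \(K\) agents cooperate to minimize
\begin{equation}
J(w)\triangleq\sum_{k=1}^K p_kJ_k(w),\qquad J_k(w)\triangleq\E Q_k(w;\x_k),\qquad w\in\R^M,
\end{equation}
where \(p\) is a probability vector. Agent \(k\) computes one stochastic gradient per unit of time, with variance at most \(\sigma_k^2\). Suppose that the agents have arrived at a nearly stationary point where the Hessian has an eigenvalue below \(-\tau\). Vlaski and Sayed~\cite{VS19} showed that the diffusion strategy, with a sufficiently small normalized step-size \(\mu\), leaves such a point within
\begin{equation}\label{eq:source}
O\Big(\frac{1}{\mu\tau}\sum_{k=1}^Kp_k^2\sigma_k^2\Big)
\end{equation}
iterations, up to a logarithmic factor. This gives a \(K\)-fold speedup for uniform weights and noise, and suggests the weights \(p_k\propto\sigma_k^{-2}\) otherwise.

The bound leaves three questions open. The topology is absent from~\eqref{eq:source}, so it does not say how large a network can be before the speedup ends. Changing \(p\) changes \(J\) unless the local costs agree, so it does not say how to exploit accurate agents for a prescribed objective. Finally, it does not say whether another strategy is faster.

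One formula answers all three. Let \(\delta\) and \(\rho\) be the Lipschitz constants of the local gradients and Hessians, let \(G\) bound the gradient disagreement, and put \(\gamma\triangleq\min\{\delta,\sqrt{\rho G}\}\). Let \(\cN_v(t)\) be the set of agents within communication delay \(t\) of agent \(v\). For integers \(t\ge1\) we define the \emph{curvature resolution}
\begin{equation}\label{eq:res}
\cR_v(t)\triangleq\min_q\Big\{\gamma\|q-p\|_1+\Big(\frac{\rho^2}{t}\Big)^{1/4}\Big(\sum_kq_k^{4/3}\sigma_k^{2/3}\Big)^{3/4}\Big\},
\end{equation}
where \(q\) ranges over the probability vectors supported on \(\cN_v(t)\). We then set
\begin{equation}\label{eq:tstar}
t_v(L)\triangleq\min\{t:\cR_v(t)\le L\},\qquad
T_v(\tau)\triangleq\sup_{\tau\le L\le\delta}\sqrt{\frac L\tau}\;t_v(L),\qquad
T^\star(\tau)\triangleq\min_vT_v(\tau).
\end{equation}
Here \(t_v(L)\) measures the time that \(v\) needs to estimate a Hessian-vector product with error \(L\). Under the conditions of Section~\ref{sec:model}, Theorems~\ref{th:escape} and~\ref{th:lower} show that
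\begin{equation}\label{eq:main}
T^\star(\Lambda\tau)\ \le\ \text{minimax escape time}\ \le\ T^\star(\tau/\Lambda)
\end{equation}
for a polylogarithmic factor \(\Lambda\). The lower bound requires \(\Lambda\tau\le\delta\) and a polynomially large dimension. In words, an escape takes \(\sqrt{L/\tau}\) successive measurements of accuracy \(L\), for all \(L\) at once, and they may as well be coordinated from a single location.

If \(J(w_0)-\inf J\le\Delta\) and \(\Delta\rho^2/\tau^3\ge\Lambda\), the minimax time to reach a second-order stationary point is \((\Delta\rho^2/\tau^3)\,T^\star\) in the same sense. For this problem our lower bound holds on every network. Our upper bound (Theorem~\ref{th:sosp}) matches it when \(G=0\), and for all \(G\) on vertex-transitive networks with uniform weights and noise.

\subsection{Related Works}
The guarantees behind~\eqref{eq:source} were developed in~\cite{VS2}. Xian and Huang~\cite{XH} obtain decentralized second-order guarantees through variance reduction, which evaluates a sample at several points and assumes Lipschitz sample gradients. That is a different oracle model from ours. For a single agent and gradient accuracy \(\epsilon=\tau^2/\rho\), second-order stationary points can be found with \(\widetilde O(\epsilon^{-7/2})\) stochastic gradients~\cite{FLZ,Neon2} or \(\widetilde O(\epsilon^{-7/4})\) exact gradients~\cite{JNJ}. The exponent \(7/4\) was recently shown to be optimal for deterministic~\cite{Zhou} and randomized~\cite{Zhang} methods. Our bounds reduce to these two exponents when \(K=1\).

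The closest result for networks is that of Tyurin and Richt\'arik~\cite{TR}. They determine, up to a logarithm, the optimal time of zero-respecting methods for first-order stationarity without Hessian smoothness, for identical or unrelated costs. Their method also collects gradients at a best agent, but it involves only one accuracy scale. Chen, Wei and Luo~\cite{CWL} study the total first-order sample complexity under unequal variances, and a \(2/3\)-power mean of the \(\sigma_k\) appears in one of their lower bounds. Woodworth et al.~\cite{WBSS} prove a convex lower bound for intermittent communication that contains the single-agent scale \((\rho^2\sigma^2/t)^{1/4}\).

We borrow several tools. The upper bound uses gradient differences to search for negative curvature~\cite{Neon2} and the coupling of two runs from~\cite{Jin17}. It also draws on nested gradient differences~\cite{SNVRG} and the stability sector of fractional-order systems~\cite{Matignon}. The lower bound uses the monotone gates and radial squashing of~\cite{CDHS}, the Bernoulli masking of~\cite{ACD} and the saturating links of~\cite{WBSS}. It follows~\cite{Zhou,Zhang} in cascading blocks, and~\cite{Zhang} in hiding their directions by high multiplicity and a random rotation. The new ingredients are a multi-rate solver that attains the accuracy budget in~\eqref{eq:tstar}, a hierarchical instance that forces all scales to be processed in one place, and the duality argument that distributes this instance over the agents.

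\section{Modeling Conditions}\label{sec:model}
The first condition is the smoothness assumption of~\cite{VS19}.
\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each \(\nabla J_k\) is \(\delta\)-Lipschitz, each \(\nabla^2J_k\) is \(\rho\)-Lipschitz, and \(\|\nabla J_k(w)-\nabla J_{k'}(w)\|\le G\) for all \(k,k'\) and \(w\).
\end{assumption}
\begin{assumption}[\textbf{Gradient noise}]\label{as:noise}
Samples are independent over agents and time. For all \(w\),
\begin{equation}
\E\nabla Q_k(w;\x_k)=\nabla J_k(w),\qquad\E\|\nabla Q_k(w;\x_k)-\nabla J_k(w)\|^2\le\sigma_k^2,
\end{equation}
with \(\sigma_k>0\). The Lipschitz constant of \(\nabla^2Q_k(\cdot\,;\x_k)\) has expectation at most \(\rho\).
\end{assumption}
The condition on the sample Hessians replaces the fourth-moment, covariance and noise-floor conditions of~\cite{VS19}. Neither set of conditions contains the other. In particular, our hard instances have heavy-tailed noise, and we do not claim the lower bound under a fourth-moment constraint.

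\begin{definition}[\textbf{Strategies}]
The delays \(d(k,k')\) form an integer-valued metric on the agents, and \(\cN_v(t)\triangleq\{k:d(v,k)\le t\}\). Write \((k',i')\prec(k,i)\) if \(i'<i\) and \(i'+d(k',k)\le i\). At each time \(i\ge1\), agent \(k\) selects a point \(w_{k,i}\) and observes \(\nabla Q_k(w_{k,i};\x_{k,i})\) for a fresh sample. The point may be any measurable function of a shared random seed and the observations at the events \((k',i')\prec(k,i)\). The delays, the starting point \(w_0\) and all parameters are known. The output after time \(T\) is the point \(w_{v,T}\) of a designated agent \(v\).
\end{definition}
Diffusion and gradient tracking over an undirected graph are examples, with \(d\) the hop distance. Sending the output to all agents adds at most the diameter \(D\triangleq\max d(k,k')\) to the running time.

\begin{definition}[\textbf{Escape}]
Let \(0<\tau\le\delta\). A point \(w_0\) is a \emph{\(\tau\)-saddle} if \(\|\nabla J(w_0)\|\le\tau^2/(1000\rho)\) and \(\lambda_{\min}(\nabla^2J(w_0))\le-\tau\). A point \(w\) has \emph{escaped} from it if \(J(w)\le J(w_0)-\tau^3/(2000\rho^2)\).
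\end{definition}
The minimax escape time is the least time in which some strategy escapes with probability at least \(2/3\) on every admissible instance. Throughout, \(C\) and \(c\) denote large and small absolute constants, and \(\asymp\) denotes equality up to such constants. By~\eqref{eq:tstar},
\begin{equation}\label{eq:absorb}
a\,T_v(\tau)\le T_v(\tau/a^2)\qquad\text{for }a\ge1,
\end{equation}
so logarithmic factors can be moved into the argument of \(T_v\).

\section{Convergence Analysis}
In this section Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, \(v\) is any agent, and \(H=\nabla^2J(w)\) at a point \(w\) known to \(v\). We shall use the standard \emph{median trick}. If an estimator has mean error at most \(\eta\), draw \(O(\log(1/\pi))\) independent copies and return one that lies within \(8\eta\) of a majority of them. With probability \(1-\pi\), a majority have error at most \(4\eta\), and then the result has error at most \(12\eta\).

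\subsection{Noise and Curvature Relations}
An \emph{\(L\)-product} for a matrix \(A\) is a random map \(\widehat A\) with \(\widehat A(0)=0\) and
\begin{equation}\label{eq:product}
\E\|\widehat A(u)-\widehat A(u')-A(u-u')\|\le L\|u-u'\|\qquad\text{for all }u,u'.
\end{equation}
The strategy evaluates each such map at one point only. The second point is used in the analysis.

\begin{lemma}[\textbf{Products over a neighborhood}]\label{lem:product}
Agent \(v\) can evaluate a \(10L\)-product for \(H\) in time \(4t_v(L)\).
\end{lemma}
\begin{proof}
Let \(t=t_v(L)\), let \(q\) attain~\eqref{eq:res}, and restrict sums to \(q_k>0\). Put \(Y=\sum_kq_k^{4/3}\sigma_k^{2/3}\) and \(r_k=(q_k\sigma_k^2)^{1/3}(\rho^2tY)^{-1/4}\). Then
\begin{equation}\label{eq:balance}
\rho\sum_kq_kr_k=\Big(\sum_k\frac{q_k^2\sigma_k^2}{t\,r_k^2}\Big)^{1/2}=\Big(\frac{\rho^2}{t}\Big)^{1/4}Y^{3/4}\le L.
\end{equation}
Let \(g_k(\cdot)\) and \(g_k'(\cdot)\) be independent averages of \(t\) sample gradients at agent \(k\), and define
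\begin{equation}
\widehat H(u)=\|u\|\sum_k\frac{q_k}{r_k}\Big(g_k\big(w+r_ku/\|u\|\big)-g_k'(w)\Big),\qquad\widehat H(0)=0.
\end{equation}
Sending out \((w,u)\), sampling and collecting the results take time \(t+2t+t\).

Fix \(u\ne0\), put \(w_k=w+r_ku/\|u\|\), and let \(z\perp u\) be a unit vector. The derivative of \(\widehat H\) at \(u\) along \(z\) is \(\sum_kq_k\nabla g_k(w_k)z\). We turn it into \(Hz\) in four steps, bounding the mean error of each by~\eqref{eq:balance}.
\begin{enumerate}
\item Replacing \(\nabla g_k(w_k)z\) by \((g_k(w_k+r_kz)-g_k(w_k))/r_k\) costs \(L/2\), by the condition on the sample Hessians.
\item Replacing \(g_k\) by \(\nabla J_k\) costs \(2L\), by independence across agents.
\item Replacing the resulting quotients by \(\nabla^2J_k(w)z\) costs \(3L/2\).
\item Replacing \(q\) by \(p\) costs \(3\gamma\|q-p\|_1\le3L\). Indeed, a difference quotient of length \(r\) gives \(\|\nabla^2J_k-\nabla^2J_{k'}\|\le\min\{2\delta,\inf_{r>0}(2G/r+\rho r)\}\le3\gamma\).
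\end{enumerate}
The total is \(7L\). The derivative along \(u/\|u\|\) is \(\widehat H(u/\|u\|)\), and steps 2--4 give the same bound for it. In an arbitrary unit direction the mean error is therefore at most \(7\sqrt2L\le10L\). Integrating along the segment from \(u'\) to \(u\) completes the proof.
\end{proof}

\subsection{Multi-Rate Decomposition}
An accelerated linear solver makes about \(\sqrt{\delta/\tau}\) products. Computing all of them to accuracy \(\tau\) would cost \(\sqrt{\delta/\tau}\,t_v(\tau)\), which can far exceed \(T_v(\tau)\). We instead apply products to second differences of the iterates, on all dyadic time scales. To keep the errors under control we use a momentum recursion of fractional order, slightly below two.

\begin{lemma}[\textbf{Multi-rate solver}]\label{lem:solver}
Let \(0<\zeta\le1/4\), let \(A=H+aI\) for a known \(a\), and put \(\Lambda_0=(C\zeta^{-1}\log(2\delta/\tau))^C\). In time \(T_v(\tau/\Lambda_0)\), agent \(v\) can evaluate a random map \(\Sol\) with \(\Sol(0)=0\) such that, if \((\tau/16)I\preceq A\preceq3\delta I\),
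\begin{equation}\label{eq:solver}
\E\|A(\Sol(g)-\Sol(g'))-(g-g')\|\le\zeta\|g-g'\|\qquad\text{for all }g,g'.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Recursion.} Divide \(A\) by \(3\delta\), so that \(\kappa^{-1}I\preceq A\preceq I\) with \(\kappa=48\delta/\tau\). Let \(h\) be the least positive integer with \(S\triangleq2^h\ge50h^2\sqrt{\kappa/\zeta}\). Put \(\beta=1/h\), \(\alpha=2-\beta\) and \(\mu=\beta^2/16\), and expand \((1-z)^\alpha=\sum_jc_jz^j\). Starting from \(x_t=0\) for \(t\le0\), we iterate
\begin{equation}\label{eq:frac}
\sum_{j\ge0}c_jx_{t+1-j}=\mu(g-y_t),\qquad0\le t<S,
\end{equation}
where \(y_t\) is an estimate of \(Ax_t\). The output is \(\Sol(g)=(1-\varrho)\sum_{t<S}\varrho^tx_t\), with \(\varrho=1-3h/S\ge1/2\).

To define \(y_t\), let \(s\) be a power of two and write \(t=(j+\theta)s\), with \(j\) an integer and \(0\le\theta<1\). Set
\[
P_s(t)=x_{js}+\theta\,(x_{js}-x_{(j-1)s}),\qquad\xi_{s,j}=x_{js}-2x_{(j-1)s}+x_{(j-2)s}.
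\]
For \(0\le t<S\) we have \(P_1(t)=x_t\) and \(P_S(t)=0\). Direct substitution gives
\begin{equation}\label{eq:telescope}
x_t=\sum_{s=1,2,4,\dots,S/2}\big(P_s(t)-P_{2s}(t)\big),\qquad
P_s(t)-P_{2s}(t)=\begin{cases}\frac\theta2\,\xi_{s,j},&j\text{ even},\\(1+\theta)(\xi_{s,j}+\frac12\xi_{s,j-1}),&j\text{ odd}.\end{cases}
\end{equation}
At step \(js\) we apply a fresh \(L_s\)-product to \(\xi_{s,j}\), where \(L_s=c\zeta/(h^3s^2)\). We obtain \(y_t\) by substituting these products for the \(\xi\)'s in~\eqref{eq:telescope}.

\emph{Running time.} Level \(s\) uses at most \(S/s\) products. By Lemma~\ref{lem:product}, each takes time \(4t_v(L)\), with \(L=3\delta L_s/10\le\delta\). Since \(S\le100h^2\sqrt{\kappa/\zeta}\), we have \(1\le S/s\le\sqrt{L/\tau'}\) for \(\tau'=\tau\zeta^2/(Ch^7)\). The total time is thus at most \(4hT_v(\tau')\), and~\eqref{eq:absorb} gives the stated bound.

\emph{Transfer function.} For \(|z|<1\) and \(0<\lambda\le1\), put \(r=|1-z|\) and \(\chi(z)=(1-z)^\alpha+\mu\lambda z\). The argument of \((1-z)^\alpha\) differs from that of a negative number by at least \(\beta\) right angles. Hence \(|(1-z)^\alpha+\mu\lambda|\ge\frac\beta2(r^\alpha+\mu\lambda)\). Moreover, \(\mu\lambda r\le\frac\beta4(r^\alpha+\mu\lambda)\). This is clear for \(r\le\beta/4\), and otherwise follows from \(r^{\alpha-1}\ge\beta/4\). Therefore
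\begin{equation}\label{eq:sector}
|\chi(z)|\ge\tfrac\beta4(r^\alpha+\mu\lambda).
\end{equation}
It follows that \(r^2/|\chi|\le8/\beta\) and \(|\chi'/\chi|\le8/(\beta r)\). The function \(\phi(z)=\mu z(1-z)^2/\chi(z)=\sum_{j\ge1}\phi_j(\lambda)z^j\) then satisfies
\[
|\phi'(z)|\le\mu\,\frac8\beta\Big(\frac4r+\frac8{\beta r}\Big)\le\frac6{|1-z|}.
\]
Cauchy's formula on the circle \(|z|=j/(j+1)\) gives \(j|\phi_j(\lambda)|\le C\log(j+1)\), uniformly in \(\lambda\). Since \(A\) is symmetric, \(\sum_{j<S}\|\phi_j(A)\|\le Ch^2\).

\emph{Error feedback.} Run the method on \(g\) and \(g'\) with the same random products. For the rest of the proof, \(g,x_t,y_t\) and \(\xi_{s,j}\) denote the differences between the two runs, which obey the same linear relations. Put \(e_t=y_t-Ax_t\) and \(\bar e=\max_{t<S}\E\|e_t\|\), which is finite by induction. Continue~\eqref{eq:frac} with \(e_t=0\) for \(t\ge S\). The generating functions \(X\) and \(E\) of \((x_t)\) and \((e_t)\) satisfy
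\begin{equation}\label{eq:gen}
X(z)=\mu z\big((1-z)^\alpha I+\mu zA\big)^{-1}\Big(\frac g{1-z}-E(z)\Big).
\end{equation}
Multiplying by \((1-z)^2\) shows that \(\E\|\xi_{1,t}\|\le Ch^2(\|g\|+\bar e)\) for \(t<S\). Each \(\xi_{s,j}\) is a sum of \(s^2\) terms \(\xi_{1,t}\) with \(t\le js\), and each product is independent of its arguments. Hence~\eqref{eq:product} and~\eqref{eq:telescope} give
\[
\bar e\le\sum_s3L_ss^2\cdot Ch^2(\|g\|+\bar e)\le\tfrac\zeta8(\|g\|+\bar e)
\]
for small \(c\). Thus \(\bar e\le\zeta\|g\|/7\).

\emph{Residual.} By~\eqref{eq:gen}, the untruncated average \(\bar x=(1-\varrho)X(\varrho)\) solves
\[
(A+\omega I)\bar x=g-(1-\varrho)E(\varrho),\qquad\omega=\frac{(1-\varrho)^\alpha}{\mu\varrho}\le\frac{576h^4}{S^2},
\]
where we used \(S^\beta=2\). So \(\E\|A\bar x-g\|\le(\zeta/7+2\omega\kappa)\|g\|\le0.7\zeta\|g\|\). By~\eqref{eq:sector}, the matrix function in~\eqref{eq:gen} has norm at most \(4h\kappa\) on the disc, and so do its Taylor coefficients. This gives \(\E\|x_t\|\le8h\kappa t\|g\|\). As \(\varrho^S\le S^{-3}\), the terms with \(t\ge S\) contribute at most \(16h\kappa S^{-2}\|g\|\le0.1\zeta\|g\|\) to \(\bar x\) in mean. This proves~\eqref{eq:solver}.
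\end{proof}

\begin{lemma}[\textbf{Negative curvature search}]\label{lem:search}
Let \(0<\pi\le1/2\) and \(\Lambda=(C\log(M\delta/(\tau\pi)))^C\). There is a procedure of duration \(T_v(\tau/\Lambda)\) that may return a unit vector \(u\) at agent \(v\). With probability at least \(1-\pi\), it does return one if \(\lambda_{\min}(H)\le-\tau\), and any returned vector satisfies \(u^\T Hu\le-\tau/8\).
\end{lemma}
\begin{proof}
Let \(n=\lceil\log_4(100\sqrt M)\rceil\) and \(\zeta=1/(100n)\). For each shift \(a=\tau(15/14)^i\le2\delta\), \(i\ge0\), draw \(u_0\) uniformly from the unit sphere. Then compute \(u_{j+1}=\frac a2\Sol_j(u_j)\) for \(j<n\), using independent solvers for \(A=H+aI\).

Suppose that \(\lambda_{\min}(H)\le-\tau\), with unit eigenvector \(e\). One of the shifts lies between \(\frac{16}{15}|\lambda_{\min}(H)|\) and \(\frac87|\lambda_{\min}(H)|\). For this shift \(\lambda_{\min}(A)\in[a/16,a/8]\), so Lemma~\ref{lem:solver} applies. The matrix \(\frac a2A^{-1}\) has norm \(\vartheta\ge4\), attained at \(e\).

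Let \(u_j'\) be the run with the same solvers that starts from \(u_0-2\langle u_0,e\rangle e\), and put \(z_j=u_j-u_j'\). By~\eqref{eq:solver} and induction, conditionally on \(u_0\),
\[
\E\|z_j\|\le\vartheta^j(1+\zeta)^j\|z_0\|,\qquad
\E\|z_n-\vartheta^nz_0\|\le\vartheta^n\big((1+\zeta)^n-1\big)\|z_0\|\le\vartheta^n\|z_0\|/50.
\]
Also, \(|\langle u_0,e\rangle|\ge1/(20\sqrt M)\) with probability at least \(0.9\). Hence \(\|z_n\|\ge5\) with probability at least \(0.8\). The two runs have the same law, so \(\|u_n\|>1\) with probability at least \(0.4\). In that case \(\|u_{j+1}\|>\|u_j\|\) for some \(j\).

By~\eqref{eq:solver} with \(g'=0\), we have \(\|Au_{j+1}\|\le\frac{3a}4\|u_j\|\) for all \(j\), except with probability \(2n\zeta=0.02\). So, with probability at least \(1/3\), some normalized iterate satisfies \(u^\T Hu\le\frac{3a}4-a\le-\tau/4\).

Repeat the whole procedure \(O(\log(1/\pi))\) times. For each normalized non-zero iterate \(u\), estimate \(u^\T Hu\) to within \(\tau/16\), using Lemma~\ref{lem:product} and the median trick. Return an iterate whose estimate is at most \(-3\tau/16\), if there is one. The number of solves and tests is polylogarithmic, so~\eqref{eq:absorb} gives the running time.
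\end{proof}

\subsection{Performance Guarantees}
\begin{theorem}[\textbf{Escape time}]\label{th:escape}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, and with \(\pi\) and \(\Lambda\) as in Lemma~\ref{lem:search}, there is a strategy that escapes from any \(\tau\)-saddle with probability at least \(1-\pi\) in time \(T^\star(\tau/\Lambda)\).
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:search} at \(w_0\), with the agent that attains \(T^\star(\tau/\Lambda)\). For \(r=\tau/(8\rho)\),
\begin{equation}\label{eq:descent}
J(w_0+ru)-J(w_0)\le r\,u^\T\nabla J(w_0)-\frac{\tau r^2}{16}+\frac{\rho r^3}6\le\Big(\frac1{8000}-\frac1{1536}\Big)\frac{\tau^3}{\rho^2}\le-\frac{\tau^3}{2000\rho^2}.
\end{equation}
\end{proof}

Away from saddle-points the gradient has to be measured as well. Let \(t_v^\nabla\) be the least integer \(t\ge1\) for which some probability vector \(q\) on \(\cN_v(t)\) satisfies
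\begin{equation}\label{eq:grad}
G\|q-p\|_1+\Big(\frac1t\sum_kq_k^2\sigma_k^2\Big)^{1/2}\le10^{-6}\,\frac{\tau^2}\rho.
\end{equation}

\begin{theorem}[\textbf{Second-order stationarity}]\label{th:sosp}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let \(J(w_0)-\inf J\le N\tau^3/\rho^2\) with \(N\ge1\). Let \(0<\pi\le1/2\) and \(\Lambda=(C\log(MN\delta/(\tau\pi)))^C\). In time
\begin{equation}
N\big(T_v(\tau/\Lambda)+\Lambda t_v^\nabla\big),
\end{equation}
any agent \(v\) can find, with probability at least \(1-\pi\), a point with \(\|\nabla J\|\le\tau^2/\rho\) and \(\lambda_{\min}(\nabla^2J)\ge-\tau\).
\end{theorem}
\begin{proof}
We describe one epoch, started at \(w\), and put \(g=\nabla J(w)\). The left side of~\eqref{eq:grad} bounds the mean error of a \(q\)-weighted average of sample gradients. The median trick therefore provides \(\hat g\) with \(\|\hat g-g\|\le\tau^2/(4000\rho)\). Run Lemma~\ref{lem:search}. If it returns \(u\), choose the sign so that \(u^\T\hat g\le0\), and descend as in~\eqref{eq:descent}.

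Otherwise \(A=H+2\tau I\) satisfies \(\tau I\preceq A\preceq3\delta I\). Starting from \(x_0=0\), iterate \(x_{j+1}=x_j-\Sol_j(\widehat A_j(x_j)+\hat g)\), with \(\zeta=1/4\) and fresh \((\tau/1000)\)-products \(\widehat A_j\). Put \(x^*=-A^{-1}\hat g\) and \(m_j=\E\|Ax_j+\hat g\|\). Since \(\E\|x_j\|\le\|x^*\|+m_j/\tau\),
\[
m_{j+1}\le\frac{m_j}4+\frac54\cdot\frac\tau{1000}\,\E\|x_j\|\le\frac{m_j}2+\frac{\tau\|x^*\|}{800},\qquad m_0\le3\delta\|x^*\|.
\]
After \(O(\log(2\delta/\tau))\) steps, \(m_j\le\tau\|x^*\|/200\). With probability at least \(1/2\), the iterate \(x\) then satisfies \(\|Ax+\hat g\|\le\tau\|x^*\|/100\le\tau\|x\|/99\). Estimate \(Ax\) to within \(\tau\|x\|/16\) by the median trick, and accept \(x\) if the estimated residual is at most \(\tau\|x\|/4\). After logarithmically many attempts we have, with high probability, a vector \(x\) with
\[
\|Ax+g\|\le\tfrac\tau2\max\{\|x\|,r\},\qquad r=\tau/\rho.
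\]
If \(\|x\|\le r\), then \(w+x\) has gradient norm at most \(3\tau^2/\rho\) and curvature at least \(-2\tau\), and we stop. If not, move by \(y=sx\), where \(s=r/\|x\|\). Then
\[
g^\T y+\tfrac12y^\T Hy=(Ax+g)^\T y-\big(s-\tfrac{s^2}2\big)x^\T Ax-\tau r^2\le-\tau r^2,
\]
so \(J\) decreases by at least \(5\tau^3/(6\rho^2)\).

Hence there are \(O(N)\) epochs, and we allow each a failure probability of \(\pi/(CN)\). Running the method with \(\tau/2\) in place of \(\tau\), for which the accuracy of \(\hat g\) still suffices, proves the theorem.
\end{proof}

\section{Lower Bounds}
\begin{theorem}[\textbf{Lower bound for all strategies}]\label{th:lower}
Fix the delays and the parameters \(p,\sigma_k,\delta,\rho,G,\tau\). Let \(T\ge1\) be an integer, let \(N\ge1\), and put \(\Lambda=(C\log(2KTN\delta/\tau))^{32}\). Suppose that
\begin{equation}\label{eq:hyp}
\Lambda\tau\le\delta,\qquad T\le N\,T^\star(\Lambda\tau).
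\end{equation}
There is a dimension \(M\), polynomial in \(KTN\delta/\tau\), in which the following holds for every strategy started at \(w_0=0\). Both instances satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise}.
\begin{enumerate}
\item[(a)] If \(N=1\), there is an instance with a \(\tau\)-saddle at \(0\) on which, with probability at least \(2/3\), no point \(w_{k,i}\) with \(i\le T\) has escaped.
\item[(b)] If \(N\ge\Lambda\), there is an instance with \(J(0)-\inf J\le N\tau^3/\rho^2\) on which, with probability at least \(2/3\), all these points have \(\|\nabla J\|>\tau^2/\rho\).
\end{enumerate}
\end{theorem}
The proof occupies the rest of this section. Let \(b=\lfloor\Lambda^{1/32}\rfloor\). By the choice of \(C\), it exceeds any fixed multiple of \(\log(2KTN\delta/\tau)\). Put \(m=1\) in case (a) and \(m=\lfloor N/b^7\rfloor\) in case (b), so that \(N\le2mb^7\). Let \(h\) be the largest integer with \(b^{8+2h}\tau\le\delta\). Then \(1\le h\le b/4\). To each level \(\ell=1,\dots,h\) we attach
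\begin{equation}
L_\ell=b^{10+2(h-\ell)}\tau\le\delta,\qquad\theta_\ell=Tb^{1+\ell-h}/m,\qquad\bar t_\ell=\lceil b\theta_\ell\rceil.
\end{equation}

\subsection{Hiding Curvature from Slow Agents}
\begin{lemma}[\textbf{Curvature profiles}]\label{lem:profile}
For \(L>0\) and an integer \(t\ge1\), there is a random vector \(\nu\in[0,\infty)^K\) with the following properties. It always satisfies \(\sum_kp_k\nu_k\ge L/2\), and either \(\nu\equiv L/2\) or \(\max_k\nu_k\le6\gamma\). For each \(v\) with \(\cR_v(t)>L\), with probability at least \(1/6\),
\begin{equation}\label{eq:hidden}
\sum_{k\in\cN_v(t/b)}\frac{\nu_k^4}{\rho^2\sigma_k^2}\le\frac1t.
\end{equation}
\end{lemma}
\begin{proof}
Call \(v\) \emph{slow} if \(\cR_v(t)>L\). We may assume that slow agents exist. By H\"older duality, the objective in~\eqref{eq:res} is the maximum of \(y^\T(p-q)+z^\T q\) over \(\|y\|_\infty\le\gamma\) and over \(z\ge0\) on \(\cN_v(t)\) with \(\sum_kz_k^4/(\rho^2\sigma_k^2)\le1/t\). The minimax theorem gives a pair \((y,z)\) with
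\[
\cR_v(t)=y^\T p+a,\qquad a=\min_{k\in\cN_v(t)}(z_k-y_k).
\]
For slow \(v\), scale the vector \((y+a)_+\) down to a vector \(\nu^v\) with \(p^\T\nu^v=L\). Its entries differ by at most \(2\gamma\), so they lie in \([L-2\gamma,L+2\gamma]\). Since \(\nu^v\le z\) on \(\cN_v(t)\), it satisfies~\eqref{eq:hidden} even when the sum runs over \(\cN_v(t)\).

If \(L\ge4\gamma\), then \(\nu^v\ge L/2\) for every slow \(v\), and we take \(\nu\equiv L/2\). Now let \(L<4\gamma\).

Suppose that \(\cN_{v_0}(t/3)\) has \(p\)-mass at least \(1/2\) for some slow \(v_0\). Toss a fair coin between \(\nu^{v_0}\) and \(L\) times the indicator of \(\cN_{v_0}(t/3)\). The first choice satisfies~\eqref{eq:hidden} when \(d(v,v_0)\le2t/3\), and the second does otherwise.

In the remaining case we use the random partition theorem~\cite{Bartal,FRT}. For every \(r>0\), a metric on \(K\) points has a random partition into clusters of diameter at most \(r\) that splits any given ball of radius \(r'\) with probability at most \(C\log(2K)\,r'/r\). Take \(r=t/3\). Each \(\cN_v(t/b)\) then lies in a single cluster with probability at least \(1/2\). The clusters containing a slow agent have mass below \(1/2\). Merge these clusters, two at a time, as long as the merged mass is at most \(1/2\). At most three groups remain, since four would have total mass above one. Choose a group uniformly, and let \(\nu\) equal \(0\) on it and \(L\) elsewhere.
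\end{proof}

\subsection{A Hierarchical Instance}
Arrange \(n=mb^h\) nodes on a line. A \emph{cell of level \(\ell\)} is one of the consecutive intervals of \(b^\ell\) nodes, and the \(m\) cells of level \(h\) are called \emph{blocks}. A cell \(\cU\) of positive level has children \(\cU_1,\dots,\cU_b\), and we write \(\first(\cU)=\cU_1\) and \(\last(\cU)=\cU_b\). For a single node, \(\first(\cU)=\last(\cU)=\cU\). Let \(\one_\cU\in\R^n\) be the indicator of \(\cU\), normalized to unit length.

The variable \(x\in\R^n\otimes\R^{M_0}\) assigns a vector to every node. We fix a unit vector \(e\in\R^{M_0}\), and set \(R=mb^5\), \(M_0=6nKTR^2b^{10}\) and \(M=nM_0\).

\emph{Springs.} For \(1\le j<b\), the \(j\)-th spring of a cell \(\cU\) of positive level joins the adjacent \emph{windows} \(\last(\cU_j)\) and \(\first(\cU_{j+1})\). The \(j\)-th springs of all cells of level \(\ell\) form the \emph{class} \((\ell,j)\). There are at most \(b^2\) classes. Let \(B_{\ell j}\) stack the rows \(2^{-1/2}(\one_{\last(\cU_j)}-\one_{\first(\cU_{j+1})})^\T\otimes I\) of a class. These rows are orthonormal.

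For each class, draw an independent profile \(\nu\) from Lemma~\ref{lem:profile} with parameters \((L_\ell,\bar t_\ell)\), and define
\begin{equation}
\lambda_k=\frac{2\nu_k}{b^3\tau},\qquad
S_{k\ell j}(x)=\lambda_k^2\sqrt{\lambda_k^2+\|B_{\ell j}x\|^2}-\lambda_k^3,\qquad
\pi_{k\ell j}=\min\Big\{1,\frac{\nu_k^4}{\rho^2\sigma_k^2}\Big\}.
\end{equation}
The function \(S_{k\ell j}\) is convex. Its first three derivatives have norm at most \(\lambda_k^2\), \(\lambda_k\) and \(C\).

\emph{Gates.} For the \(j\)-th block \(\cU\), put \(\iota_j=\sqrt b\,\one_{\first(\cU)}\otimes e\) and \(o_j=\sqrt b\,\one_{\last(\cU)}\otimes e\). Both have inner product one with \(\one_\cU\otimes e\). Let
\[
y=x/\sqrt{1+\|x\|^2/R^2},\qquad a_j=\langle\iota_j,y\rangle,\qquad z_j=\langle o_j,y\rangle,\qquad z_0=1.
\]
Fix smooth, non-negative, non-decreasing functions \(\Psi\) and \(\Phi\). We require that \(\Psi=0\) on \((-\infty,\frac12]\), that \(\Psi=1\) on \([1,\infty)\), and that \(\Phi'\) is compactly supported and at least one on \([-2,2]\). Define
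\begin{align}
\text{(a)}\quad\Gamma(x)&=\cos a_1-1,\\
\text{(b)}\quad\Gamma(x)&=F(y)+\frac{\|x\|^2}{2mb^7},\qquad F(y)=\sum_{j=1}^m\big(\Psi(-z_{j-1})\Phi(-a_j)-\Psi(z_{j-1})\Phi(a_j)\big).
\end{align}
For \(j\ge2\), the \(j\)-th summand is a \emph{gate}. Its windows are the supports of \(o_{j-1}\) and \(\iota_j\). The summands depend on mutually orthogonal directions, and the \(i\)-th derivative of \(x\mapsto y\) has norm at most \(CR^{1-i}\). In both cases, the second and third derivatives of \(\Gamma\) therefore have norm at most \(Cb\) and \(Cb^{3/2}\).

\emph{Samples.} A sample at agent \(k\) is a family \(Z\) of independent Bernoulli variables \(Z_{\ell j}\) with means \(\pi_{k\ell j}\). For a uniformly random orthogonal matrix \(U\) and \(r=b^3\tau/\rho\), let
\begin{equation}
Q_k(w;Z)=\tau r^2f_k(U^\T w/r;Z),\qquad f_k(x;Z)=\Gamma(x)+\sum_{\ell,j}\frac{Z_{\ell j}}{\pi_{k\ell j}}S_{k\ell j}(x),
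\end{equation}
omitting the terms with \(\nu_k=0\). The normalized global cost is \(f=\Gamma+S\), where \(S=\sum_{k,\ell,j}p_kS_{k\ell j}\).

Every choice of \(U\) and of the profiles gives an admissible instance. Indeed, gradients scale by \(\tau r=b^3\tau^2/\rho\), and summing over the classes shows the following.
\begin{itemize}
\item The Lipschitz constant of \(\nabla J_k\) is at most \(Cb\tau+12\delta/b\le\delta\).
\item The mean Lipschitz constant of \(\nabla^2Q_k\) is at most \(Cb^2\tau/r\le\rho\).
\item Only non-constant profiles create disagreement, in total at most \(288\gamma^2/(b\rho)\le G\).
\item The variance at agent \(k\) is at most \(16\sigma_k^2/b^4\).
\end{itemize}
In case (a), \(\nabla f(0)=0\) and the curvature of \(f\) at \(0\) along \(\one_\cU\otimes e\) is \(-1\), so \(0\) is a \(\tau\)-saddle. In case (b), the initial gap is at most \(Cm\tau r^2\le N\tau^3/\rho^2\).

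\begin{lemma}[\textbf{Success requires the last window}]\label{lem:success}
Let \(x=U^\T w/r\). If \(|z_m|\le b^{-4}\), then \(w\) has not escaped in case (a), and \(\|\nabla J(w)\|>\tau^2/\rho\) in case (b).
\end{lemma}
\begin{proof}
We first show that the springs make each block rigid. Let \(\Pi_\ell\) average over the cells of level \(\ell\), and put \(x^\perp=x-\Pi_hx\) and \(s_\ell^2=\sum_j\|B_{\ell j}x\|^2\). The \emph{stretch} of a spring is the distance between the means of \(x\) over its two windows. Let \(\omega(\cU)\) be the largest distance between the means over two children of \(\cU\), with \(\omega=0\) for single nodes.

The means over \(\cU\), \(\first(\cU)\) and \(\last(\cU)\) are pairwise within \(\omega(\cU)\). Passing from child to child, we see that \(\omega(\cU)\) is at most \(\sum_j\omega(\cU_j)\) plus the stretches of the springs of \(\cU\). By induction, it is at most the total stretch of all springs inside \(\cU\). A cell of level \(\ell\) contains at most \(b^{\ell-i+1}\) springs of level \(i\), and their windows have at least \(b^{i-2}\) nodes. The Cauchy--Schwarz and Minkowski inequalities give
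\[
\|(\Pi_{\ell-1}-\Pi_\ell)x\|\le\Big(\sum_{\cU\text{ of level }\ell}b^\ell\omega(\cU)^2\Big)^{1/2}\le\sqrt2\sum_{i\le\ell}b^{\ell-i+3/2}s_i.
\]
Summing over \(\ell\) and using \(h\le b\), we obtain \(\|x^\perp\|^2\le9b^4\sum_\ell b^{2(h-\ell)}s_\ell^2\).

A class of level \(\ell\) has \(\sum_kp_k\lambda_k\ge b^{7+2(h-\ell)}\). If \(\|x^\perp\|\le1\), then \(\|B_{\ell j}x\|\le1\), and Jensen's inequality for \(\lambda\mapsto\lambda^2/(\lambda+1)\) yields
\[
\langle\nabla S(x),x\rangle\ge\tfrac12\sum_\ell b^{7+2(h-\ell)}s_\ell^2\ge b^2\|x^\perp\|^2.
\]
The function \(S\) is convex and depends only on \(x^\perp\). Also, \(\iota_j-o_j\) is orthogonal to the range of \(\Pi_h\). For all \(x\), therefore,
\begin{equation}\label{eq:rigid}
\|\nabla S(x)\|\ge b^2\min\{\|x^\perp\|,1\},\qquad S(x)\ge\tfrac{b^2}2\min\{\|x^\perp\|^2,1\},\qquad|a_j-z_j|\le\sqrt{2b}\,\|x^\perp\|.
\end{equation}

In case (a), \(\Gamma(x)\ge-\min\{2,\ b^{-8}+2b\|x^\perp\|^2\}\), so \(f(x)\ge-b^{-8}\). Escape would require \(f(x)\le-b^{-6}/2000\), which is impossible for large \(b\).

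In case (b), suppose that \(\|\nabla J(w)\|\le\tau^2/\rho\), that is, \(\|\nabla f(x)\|\le b^{-3}\). We have
\[
\nabla F(y)=-\sum_j(\alpha_j\iota_j+\beta_jo_j),\qquad\alpha_j,\beta_j\ge0,\qquad|\langle\nabla F(y),y\rangle|\le Cm.
\]
The Jacobian of \(x\mapsto y\) is \(s(I-yy^\T/R^2)\), where \(s=(1+\|x\|^2/R^2)^{-1/2}\). Pairing \(\nabla f(x)\) with \(x\) gives \(\|x\|^2/(mb^7)\le b^{-3}\|x\|+Cm\). Thus \(\|x\|\le2mb^4\), \(s\ge1/2\), and
\[
\|\nabla S(x)+s\nabla F(y)\|\le b^{-3}+2b^{-3}+Cm/R\le4b^{-3}.
\]
The vectors \(\one_\cU\otimes e\) of the blocks are orthonormal and orthogonal to \(\nabla S\). Projecting on them gives \(\sum_j(\alpha_j+\beta_j)^2\le64b^{-6}\). Hence \(\|\nabla S(x)\|\le12b^{-5/2}\), and~\eqref{eq:rigid} gives \(|a_j-z_j|\le1\) for all \(j\). Let \(j\) be the first index with \(|z_j|<1\). Then \(|z_{j-1}|\ge1\) and \(|a_j|\le2\), so \(\alpha_j\ge1\). This is a contradiction.
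\end{proof}

\subsection{Propagation through the Network}
Call the springs and gates \emph{links}. A link occupies the interval formed by its two windows. At an event \((k,i)\), every gate is \emph{open}, and a spring is open if its class has \(Z_{\ell j}=1\) in the sample drawn there. We define two counters, which depend on the samples but not on \(U\).
\begin{itemize}
\item \(P^-(k,i)\) is the maximum of \(b^{h-1}\) and the values \(P(k',i')\) over \((k',i')\prec(k,i)\).
\item \(P(k,i)\) is the maximum of \(P^-(k,i)\) and the right ends of the open links whose left end is at most \(P^-(k,i)\).
\end{itemize}

\begin{lemma}[\textbf{Slow propagation}]\label{lem:prop}
With probability at least \(5/6\) over the profiles and samples, \(P(k,i)\le n-b^{h-1}\) for all \(k\) and \(i\le T\).
\end{lemma}
\begin{proof}
Suppose that the bound fails. Tracing the maxima backwards, we find a \(\prec\)-chain of events along which the counter rises from \(b^{h-1}\) to above \(n-b^{h-1}\), with each \(P^-\) equal to the preceding \(P\). Every cut between consecutive nodes in this range is crossed by exactly one event of the chain. All cuts crossed by one event lie inside a single open link.

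Call the blocks \emph{clean}, and likewise the children \(\cU_2,\dots,\cU_{b-1}\) of any clean cell. If \(\cU\) is clean, the only link containing the cut between \(\cU_j\) and \(\cU_{j+1}\) is the \(j\)-th spring of \(\cU\). To see this, note that distinct links have distinct middle cuts. A window with this cut in its interior would be \(\cU\) or an ancestor of \(\cU\), and hence clean. But windows with more than one node are first or last children, which are not clean.

The \emph{duration} of a clean cell is the time between the crossings of the first and the last cut between its children. At each level the durations sum to at most \(T\). There are \(m(b-2)^{h-\ell}\ge mb^{h-\ell}/2\) clean cells of level \(\ell\), so the fraction with duration above \(\theta_\ell\) is at most \(2/b\). The ancestors of a uniformly chosen clean cell of level one are uniform among the clean cells of their levels, and \(2h/b<1\). Hence there are nested clean cells of levels \(1,\dots,h\) with durations at most \(\theta_1,\dots,\theta_h\).

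The cuts of the innermost cell are crossed at different times, so \(\theta_1\ge1\). If \(\theta_1<1\), the lemma is therefore proved. Otherwise, let \((v,i)\) be the event that crosses the first of these cuts. On the chain, the delay between two events is at most their time difference. We conclude that
\begin{equation}\label{eq:box}
\text{every class }(\ell,j)\text{ is open at some event in }\cN_v(\theta_\ell)\times[i-\theta_\ell,\,i+\theta_\ell].
\end{equation}

It remains to bound the probability of~\eqref{eq:box} for a fixed pair \((v,i)\). By~\eqref{eq:hyp}, some \(L\in[\Lambda\tau,\delta]\) has \(t_v(L)\ge\frac T{2N}\sqrt{\Lambda\tau/L}\). Choose \(\ell\) with \(L_\ell\le L<b^2L_\ell\). Since \(\theta_\ell\ge\theta_1\ge1\),
\[
t_v(L_\ell)\ge t_v(L)\ge\frac{Tb^{10+\ell-h}}{2N}\ge\frac{b^2\theta_\ell}4>\bar t_\ell.
\]
Thus \(\cR_v(\bar t_\ell)>L_\ell\). With probability at least \(1/6\), the profile of class \((\ell,j)\) satisfies~\eqref{eq:hidden}. In that case the class is open somewhere in the set in~\eqref{eq:box} with probability at most \(3\theta_\ell/\bar t_\ell\le1/2\). The \(b-1\) classes of level \(\ell\) are independent, so~\eqref{eq:box} has probability at most \((11/12)^{b-1}\le1/(6KT)\). A union bound over \((v,i)\) completes the proof.
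\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Condition on the seed, the profiles and the samples. This fixes the counters and leaves \(U\) uniform. Split each event into a \emph{query} of rank \(P^-\) and a \emph{reply} of rank \(P\). List all queries and replies by rank, breaking ties by time and then placing queries first. Each reply follows its own query, and each query follows all the replies on which it may depend.

Attach to a query the vector \(x=U^\T w_{k,i}/r\), and to a reply the vector \(\nabla f_k(x;Z)\). We expose these vectors and their images under \(U\) in the listed order. Let \(\cL\) be the span of the vectors exposed so far. Given the history, \(U\) is uniform among the orthogonal matrices with the known action on \(\cL\). This property persists, because at each step either the new vector or its image is determined by the history.

At a query the image is determined. The component of \(x\) orthogonal to \(\cL\), if non-zero, therefore has a uniform direction in \(\cL^\perp\). Give this direction an independent chi-distributed length with \(\dim\cL^\perp\) degrees of freedom, and add an independent standard Gaussian on \(\cL\). If the component is zero, take a fresh standard Gaussian instead. We obtain a standard Gaussian vector \(\xi\), independent of the history, with \(x\in\cL+\operatorname{span}(\xi)\). It reveals nothing further about \(U\), and we add it to the history. The \(KT\) vectors constructed in this way are independent.

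Let \(W\subset\R^{M_0}\) be the span of their \(nKT\) node components, and let \(e_W\) be the projection of \(e\) on \(W\). By rotation invariance, \(\E\|e_W\|^2\le nKT/M_0\). So \(\|e_W\|\le b^{-5}/R\) with probability at least \(5/6\), and we assume this from now on. Put
\[
V_P=\R^n\otimes W+\R^P\otimes e,
\]
where \(\R^P\) denotes the vectors supported on the first \(P\) nodes. If \(x\in V_{P^-}\) and the window of \(o_j\) lies beyond node \(P^-\), then
\begin{equation}\label{eq:flat}
|z_j|\le\sqrt b\,R\,\|e_W\|\le b^{-4}.
\end{equation}
The gates lying beyond node \(P^-\) then contribute nothing to the gradient. Thus \(\nabla\Gamma(x)\) is a combination of \(x\), \(\iota_1\) and the directions of the remaining gates, and it lies in \(V_P\). The gradient of an open class is a multiple of \(B_{\ell j}^\T B_{\ell j}x\). This operator preserves \(\R^n\otimes W\) and maps \(\R^{P^-}\otimes e\) into \(\R^P\otimes e\). Hence a query in \(V_{P^-}\) has its reply in \(V_P\).

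By induction along the list, \(\cL\subset V_P\) after each item of rank \(P\). Every query therefore lies in its \(V_{P^-}\). By Lemma~\ref{lem:prop} and~\eqref{eq:flat}, all queries satisfy \(|z_m|\le b^{-4}\) with probability at least \(2/3\). By Lemma~\ref{lem:success}, they then all fail. This probability is an average over \(U\) and the profiles, so some fixed choice of them attains it.
\end{proof}

\section{Comparative Analysis}
\subsection{Agents with a Common Cost}
Let \(G=0\). By H\"older's inequality, the minimizer in~\eqref{eq:res} is \(q_k\propto\sigma_k^{-2}\) on \(\cN_v(t)\), and
\begin{equation}\label{eq:common}
t_v(L)=\min\Big\{t:\ t\sum_{k\in\cN_v(t)}\sigma_k^{-2}\ge\frac{\rho^2}{L^4}\Big\}.
\end{equation}
These are the weights proposed in~\cite{VS19}, applied over a neighborhood that grows with the required accuracy. From~\eqref{eq:common} we get \(T^\star(\tau/a)\le2a^{9/2}T^\star(\tau)\) for \(a\ge1\), and \(t_v^\nabla=t_v(\tau/1000)\). In the regime of Theorem~\ref{th:lower}, the two minimax times are therefore \(T^\star(\tau)\) and \((\Delta\rho^2/\tau^3)T^\star(\tau)\), up to polylogarithmic \emph{factors}. For \(G>0\), the function \(T^\star\) can jump when distant agents become indispensable. This is why the slack in~\eqref{eq:main} sits in the argument.

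\subsection{Range of Linear Speedup on Symmetric Networks}
Let \(K\ge2\), \(p_k=1/K\) and \(\sigma_k=\sigma\). Suppose that \(n(t)=|\cN_v(t)|\) does not depend on \(v\), as on any vertex-transitive network. By convexity, the uniform \(q\) is optimal in~\eqref{eq:res}, so
\begin{equation}\label{eq:sym}
\cR_v(t)=2\gamma\Big(1-\frac{n(t)}K\Big)+\Big(\frac{\rho^2\sigma^2}{t\,n(t)}\Big)^{1/4}.
\end{equation}
If \(\cR_v(t)<\gamma\), then \(n(t)>K/2\). Any two neighborhoods then intersect, and \(t\ge D/2\).

This implies \(t_v^\nabla\le2t_v(\tau/4000)\). Indeed, if \(G\le10^{-6}\tau^2/(4\rho)\), the uniform \(q\) satisfies~\eqref{eq:grad} at that time. Otherwise \(\gamma>\tau/4000\), the neighborhood is the whole network, and \(q=p\) does. So Theorems~\ref{th:sosp} and~\ref{th:lower} match on these networks for every \(G\), in the sense of~\eqref{eq:main}.

\begin{corollary}[\textbf{Where linear speedup ends}]
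In this setting, put \(T_\sigma=\rho^2\sigma^2/\tau^4\). If all pairwise delays equal \(D\le T_\sigma\), then
\begin{equation}\label{eq:fed}
T^\star(\tau)\asymp\frac{T_\sigma}K+\sqrt{\frac\delta\tau}+D\min\Big\{\sqrt{\frac\delta\tau},\ \sqrt{\frac\gamma\tau}+\Big(\frac{T_\sigma}D\Big)^{1/8}\Big\}.
\end{equation}
On a ring with unit delays, if \(\gamma=0\) or \(\gamma\ge2\tau\), then
\begin{equation}\label{eq:ring}
T^\star(\tau)\asymp\frac{T_\sigma}K+\sqrt{\frac\delta\tau}+\sqrt{T_\sigma}+K\sqrt{\frac\gamma\tau}.
\end{equation}
\end{corollary}
\begin{proof}
Let \(t^0\) and \(T^0\) be the values of \(t_v\) and \(T^\star\) for \(G=0\). By~\eqref{eq:sym}, \(t^0\le t_v\le\max\{D,t^0\}\). Moreover, \(t_v(L)\le16t^0(L)\) for \(L\ge4\gamma\), and \(t_v(L)\ge D/2\) for \(L<\gamma\). Hence \(T^\star\asymp T^0+D\sqrt{\gamma/\tau}\) whenever \(\gamma=0\), \(\gamma\ge2\tau\) or \(T^0\ge cD\). Put \(N_L=\rho^2\sigma^2/L^4\). For equal delays, \(t^0(L)\asymp1+N_L/K+\min\{N_L,D\}\), so that \(T^0\ge cD\). On the ring, \(t^0(L)\asymp1+N_L/K+\sqrt{N_L}\). Maximizing \(\sqrt{L/\tau}\,t^0(L)\) over \(L\) gives both formulas.
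\end{proof}
The term \(T_\sigma/K\) is the linear speedup, and \(\sqrt{\delta/\tau}\) is the cost of escaping without noise. For a common cost and \(\delta/\tau\ge(T_\sigma/D)^{1/4}\), the communication term in~\eqref{eq:fed} overtakes \(T_\sigma/K\) at \(K\asymp(T_\sigma/D)^{7/8}\). On a ring with \(\gamma\ge2\tau\), communication takes over at \(K\asymp T_\sigma^{1/2}(\tau/\gamma)^{1/4}\), and its cost then grows linearly with \(K\).

\subsection{Asymmetric Weights for a Prescribed Objective}
When the local costs differ, \(p\) is part of the problem and cannot be tuned. The vector \(q\) in~\eqref{eq:res} can be tuned, separately at every scale. Even where \(q\) must stay close to \(p\), the quantity \(\sum_kp_k^2\sigma_k^2\) of~\eqref{eq:source} is not the one that governs the optimal escape time.

\begin{corollary}[\textbf{Effective noise level}]
Let \(V=(\sum_kp_k^{4/3}\sigma_k^{2/3})^3\). Then \(V\le\sum_kp_k^2\sigma_k^2\), and on every network
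\begin{equation}
T^\star(\tau)\le\frac{\rho^2V}{\tau^4}+(D+1)\sqrt{\frac\delta\tau}.
\end{equation}
If \(2\tau\le\gamma\min_kp_k\), then also \(T^\star(\tau)\ge\rho^2V/(16\tau^4)\).
\end{corollary}
\begin{proof}
The first claim is Jensen's inequality, applied to \(V=(\sum_kp_k(p_k\sigma_k^2)^{1/3})^3\). The choice \(q=p\) gives \(t_v(L)\le D+1+\rho^2V/L^4\), and hence the upper bound. For the lower bound, any \(q\) that attains \(\cR_v(t)\le\tau\) has \(q_k\ge p_k-\tau/\gamma\ge p_k/2\).
\end{proof}
For example, take uniform weights, one agent with noise level \(\sigma\), and negligible noise elsewhere. Then \(\sum_kp_k^2\sigma_k^2\approx\sigma^2/K^2\), whereas \(V\approx\sigma^2/K^4\). The gain comes from the radii \(r_k\) in Lemma~\ref{lem:product}: a noisy agent of small weight probes the landscape farther from the saddle-point than the others do.

\end{document}
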